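\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\logit}{logit}

\title{\bf The Carrying Capacity of Human Skill\\ under an AI That Learns from Its Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the adaptive-delegation model of Huang and Vishnoi, a learner facing a fixed AI either masters a skill or loses it, and a good start guarantees mastery. We show that this guarantee fails for nearly everyone when a population shares an AI that learns from its members' independent work. Suppose that the AI's cumulative loss on that work is at most $c$ times the learners' own, plus $D\log t$. Then all but $\max\{cw,2\kappa D\}$ learners lose their skill completely. Here $\kappa$ is the speed at which reliance adapts, and $w$ is the width of the order on initial states, which equals one for distinct skills and a common initial delegation level. The bound is sharp and holds for every population size and every training procedure with such a guarantee.

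For an AI that merely matches the average quality of current human work, exactly one learner survives from almost every initial state, and we compute the limit. In a ranked population of $N$ learners with initial delegation $p_0$, the $j$-th best keeps their skill for a time $p_0^{-2N/j}$, up to a power of $2N/j$. A small cost $\lambda$ on delegation preserves a fraction $2\log(1/p_0)/\log(1/\lambda)$ of the population, to leading order. We also give a necessary and sufficient integral test for skill to survive a prescribed course of AI progress.
\end{abstract}

\section{Introduction}

Delegating a task to AI removes an occasion to practice it. Huang and Vishnoi~\cite{HV} showed that if reliance also responds to observed performance, the outcome is path-dependent. A curve divides the initial states that lead to mastery from those that lead to complete reliance. Every learner who starts on the good side of this curve keeps their skill.

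That conclusion concerns an AI of fixed quality. Deployed systems are retrained, and human work is part of their training data. A learner who practices therefore improves the tool to which everyone else can delegate. When weaker learners stop practicing, the remaining human work becomes better on average, and so does an AI trained on it. This leads to the question we study:
\emph{how many people can keep a skill when the AI they share learns from them?}

\paragraph{Related work.}
The closest work is~\cite{HV}, from which we take the learner dynamics and their comparison principle. Its theorems concern one learner and a fixed AI. Exogenous improvement is treated there by a quasi-static argument and simulation. Frigerio et al.~\cite{Frigerio} and Lambiotte~\cite{Lambiotte} find bistability in populations that adopt AI by copying peers, with an AI payoff that is exogenous apart from crowding. Park et al.~\cite{Park} report a critical AI capability, and Banerjee et al.~\cite{Banerjee} derive a critical rate of exogenous progress in a contest model.

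Feedback from human effort to collective or machine knowledge appears in the models of Acemoglu et al.~\cite{Acemoglu} and Nettasinghe and Zhao~\cite{Nettasinghe}. Collins et al.~\cite{Collins} simulate social learning with an AI that tracks the population mean. We know of no earlier result that derives a bound on the number of skilled people from a learning guarantee for the AI.

Our hypothesis on the AI has the form of a loss bound in online learning~\cite{LW,CBL}, and identity~\eqref{eq:hedge} below is the continuous-time potential identity for multiplicative weights. The elimination process resembles Ostwald ripening, in which a conservation law and a common mean field remove the smaller particles~\cite{LS,NP}. We use no results from that theory.

\paragraph{Our contributions.}
We work with a class of learners that contains the main specification of~\cite{HV}.
\begin{itemize}
\item We determine exactly which courses of AI progress allow any skill to survive (Theorem~\ref{thm:test}). The critical decay of the AI's loss is $1/(2\kappa t)$. Under the logistic progress considered in~\cite{HV}, every learner is eventually deskilled.
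\item Our main result is a sharp bound, independent of population size, on the number of learners who keep any skill when the AI learns from them (Theorem~\ref{thm:capacity}).
\item For an AI that imitates current human work, we prove that exactly one learner generically survives, and we find that learner's final state (Theorem~\ref{thm:last}).
\item We determine when each of the other learners loses their skill, and how many are saved by a small cost on delegation (Theorem~\ref{thm:life}).
\end{itemize}

\section{Model}\label{sec:model}

\paragraph{Learners.}
A learner has skill $\theta\in(0,1)$ and delegates a fraction $p\in(0,1)$ of tasks. Write $x=1-\theta$ for the skill gap and $q=1-p$ for the fraction practiced. If the AI has loss $a(t)$ at time $t$, then
\begin{equation}\label{eq:ode}
\dot x=f(x,p):=x\theta\bigl(p\,\alpha(x)-q\,\beta(x)\bigr),\qquad
\dot p=\kappa pq\bigl(\ell(x)-a(t)\bigr).
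\end{equation}
Here $\kappa>0$, and the decay $\alpha$, learning signal $\beta$ and loss $\ell$ are smooth on $[0,1]$ with
\[
\alpha(1)=0,\ \alpha'<0;\qquad \beta(0)=0,\ \beta'>0;\qquad
\ell(0)=\ell'(0)=0,\ \ell''>0,\ \ell(1)=1.
\]
The main specification \cite[Eq.~(7)]{HV} is $\alpha=\Delta(1-x)$, $\beta=x$, $\ell=x^2$ and $a=(1-\theta_a)^2$. We also write
\[
f(x,p)=\mu(x)\bigl(p-\pi(x)\bigr),\qquad \mu=x\theta(\alpha+\beta),\qquad \pi=\frac{\beta}{\alpha+\beta}.
\]
The function $\pi$ is an increasing bijection of $[0,1]$.

\paragraph{AI paths.}
The path $a(\cdot)\ge0$ is piecewise continuous. It is \emph{admissible} if $\sup_t a(t)<1$, so that the AI is uniformly better than a learner with no skill. Put
\[
A(t)=\int_0^t a,\qquad L(t)=\int_0^t\ell(x),\qquad v=\logit p=\log(p/q).
\]
Integrating the second equation of~\eqref{eq:ode} in two ways gives
\begin{align}
v(t)&=v(0)+\kappa\bigl(L(t)-A(t)\bigr),\label{eq:v}\\
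\log\frac{p(0)}{p(t)}&=\kappa\int_0^t q\,\bigl(a-\ell(x)\bigr).\label{eq:hedge}
\end{align}
For bounded $a$, the vector field is bounded in logit coordinates, so solutions stay in the open square for all time.

\paragraph{Outcomes.}
A learner is \emph{lost} if $(\theta,p)\to(0,1)$, and \emph{survives} otherwise. A survivor is \emph{secure} if $L(\infty)<\infty$, and \emph{marginal} otherwise. We will see that secure learners attain mastery, that is, $(\theta,p)\to(1,0)$.

\paragraph{An AI that learns from its users.}
Now let learners $i=1,\dots,N$ follow~\eqref{eq:ode} with a common path $a$, which may depend on the population in any way. Learner $i$ supplies independent work at rate $q_i$. For $c\ge1$ and $D\ge0$, call the AI \emph{$(c,D)$-competitive} if, along the trajectory,
\begin{equation}\label{eq:comp}
\int_0^t\sum_i q_i\,a\;\le\;c\int_0^t\sum_i q_i\,\ell(x_i)+(D+o(1))\log t\qquad(t\to\infty).
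\end{equation}
This condition does not require the AI ever to outperform anyone. Here are three ways in which it arises.
\begin{itemize}
\item \emph{Imitation.} The average loss of current human work is
\[
\bar\ell=\frac{\sum_i q_i\ell(x_i)}{\sum_i q_i}.
\]
Any AI with $a\le c\bar\ell$ is $(c,0)$-competitive.
\item \emph{Gradual retraining.} The rule $\dot a=\rho\sum_i q_i(\ell(x_i)-a)$ is $(1,0)$-competitive for every $\rho>0$, however small, as one sees by integrating it.
\item \emph{Online learning.} Suppose that a predictor $\hat y$ is trained only on human answers $y$, and has square-loss regret $R$ against a class containing the true answers $y^*$. Then $\sum(\hat y-y^*)^2\le4\sum(y-y^*)^2+2R$. For bounded data, standard algorithms have $R=O(1)$ for a finite class and $R=O(d\log t)$ for $d$-dimensional linear predictors~\cite{CBL}. Condition~\eqref{eq:comp} with $c=4$ is the continuous-time counterpart.
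\end{itemize}
Deploying the better of a retrained model and a fixed base model of loss below one preserves~\eqref{eq:comp} and ensures admissibility.

\paragraph{Order and width.}
Write $i\prec j$ if $x_i\le x_j$, $p_i\le p_j$, and the two states differ. The \emph{width} $w$ is the largest number of learners no two of whom are related by $\prec$ at time $0$. Distinct skills and a common initial delegation level give $w=1$.

\section{Theoretical results}\label{sec:results}

We start with a single learner and a prescribed AI path.

\begin{theorem}[\bf Integral test for survival]\label{thm:test}
Let $a$ be admissible and let $I=\int_0^\infty e^{-2\kappa A(t)}\,dt$.
\begin{enumerate}
\item[(i)] If $I=\infty$, the learner is lost from every initial state in $(0,1)^2$.
\item[(ii)] If $I<\infty$, there is a nondecreasing $\psi:(0,1)\to(0,1)$ such that the learner is secure when $p(0)<\psi(\theta(0))$ and lost when $p(0)>\psi(\theta(0))$.
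\end{enumerate}
\end{theorem}

A constant $a\in(0,1)$ gives the two basins of \cite[Theorem~3.2]{HV}. If $a(t)\sim\gamma/t$, survival is possible for $2\kappa\gamma>1$ and impossible for $2\kappa\gamma<1$.

Every integrable $a$ has $I=\infty$. This includes logistic progress $\dot\theta_a=\rho\theta_a(1-\theta_a)$, so the path dependence reported for that case in \cite[Section~A.6]{HV} is a finite-horizon effect. It also includes some AIs that are always worse than the learner would have been alone. An unaided learner has loss $\ell_0(t)=O(t^{-2})$, so the path $a=\ell_0^{3/4}>\ell_0$ is integrable. It deskills that learner from every $p(0)>0$.

We now let the AI learn from the population.

\begin{theorem}[\bf Carrying capacity]\label{thm:capacity}
Let a population of any size $N$ and of width $w$ share an admissible $(c,D)$-competitive AI. Then the number of survivors is at most
\[
\max\{cw,\;2\kappa D\}.
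\]
Conversely, given $c,D,w$, an integer $1\le k<\max\{cw,2\kappa D\}$ and $N\ge k$, there are a population of size $N$ and width at most $w$ and an admissible $(c,D)$-competitive AI with exactly $k$ survivors.
\end{theorem}

For example, if $w=1$ and an admissible AI stays within ten times the average human loss, at most ten learners keep any skill. This is so however skilled the population is at the start and however little it delegates.

The width is also small for random populations. Suppose that the initial states are independent with densities at most $M$. A given set of $k$ learners is pairwise unrelated with probability at most $M^k/k!$. The usual union bound for monotone subsequences gives $\Pr(w\ge k)\le(e^2MN/k^2)^k$, so $w\le3\sqrt{MN}$ with probability tending to one. For fixed $c$ and $D$, the surviving fraction is then $O(N^{-1/2})$, simultaneously for all admissible $(c,D)$-competitive AIs.

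\subsection{Analyzing imitation across time}

For the rule $a=\bar\ell$, the AI is never better than the best current learner. Here the limit can be found exactly.

\begin{theorem}[\bf The last expert]\label{thm:last}
Let $a=\bar\ell$ and $P=\prod_{i=1}^Np_i(0)$. For almost every initial state in $(0,1)^{2N}$, and for every initial state of width one, exactly one learner survives. That learner's delegation tends to $P$ and their skill gap tends to $\pi^{-1}(P)$.
\end{theorem}

In the main specification the survivor's skill tends to $(1-P)/(1-P+\Delta P)$. The AI inherits this skill, so in a large population output quality can be nearly perfect while all but one learner are deskilled. By contrast, if the learners have a small enough common initial delegation level and the AI is frozen at $\bar\ell(0)$, all $N$ attain mastery by Theorem~\ref{thm:test}.

To describe the timing, fix $p_0\in(0,1)$, an interval $[x_-,x_+]\subset(0,1)$ and $b>0$. A population is \emph{ranked} if
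\[
p_i(0)=p_0,\qquad x_i(0)\in[x_-,x_+],\qquad x_{i+1}(0)-x_i(0)\ge b/N.
\]
Fix a skill level $h>0$ with $1-h>\max\{x_+,\pi^{-1}(p_0)\}$, and let $T_j$ be the first time at which $\theta_j=h$. We allow a cost $\lambda\ge0$ on delegation, as in \cite[Section~7.2]{HV}, with the convention $\log(1/0)=\infty$.

\begin{theorem}[\bf Lifetimes of skill]\label{thm:life}
Let $K=\log(1/p_0)$. There are $C_*,\lambda_0>0$, depending only on $\alpha,\beta,\ell,\kappa,p_0,x_\pm,b,h$, such that the following holds for every ranked population with $a=\bar\ell+\lambda$ and $0\le\lambda\le\lambda_0$. For $2\le j\le N$, put $e_j=C_*\log(2N/j)$.
\begin{enumerate}
\item[(i)] If $2KN/j+e_j\le\log(1/\lambda)$, then learner $j$ is lost and
\[
\bigl|\log T_j-2KN/j\bigr|\le e_j.
\]
\item[(ii)] If $2KN/j-e_j\ge\log(1/\lambda)$, then learner $j$ is secure.
\end{enumerate}
\end{theorem}

When $\lambda=0$, part (i) applies to every $j\ge2$. The fraction of learners whose skill has not yet fallen to $h$ by time $t$ is therefore
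\[
\frac{2\log(1/p_0)+o(1)}{\log t}\qquad\text{as }t\to\infty\text{ and }N/\log t\to\infty.
\]
The leading constant does not depend on $\alpha$, $\beta$, $\ell$ or $\kappa$.

\subsection{Overview of the proofs}

\paragraph{Proof overview of Theorem~\ref{thm:test}.}
The skill gap is always at least a constant times $p$. For a survivor, \eqref{eq:v} then shows that $\dot L$ is at least a constant times $e^{2\kappa(L-A)}$, which forces blow-up unless $I<\infty$. An integrated inequality in the other direction gives the converse.

\paragraph{Proof overview of Theorem~\ref{thm:capacity}.}
The coupled system need not be monotone or autonomous. However, $a$ cancels from the difference between two learners. The main estimate, Lemma~\ref{lem:sep}, shows that anyone ahead of a survivor has finite lifetime loss. So at most $w$ learners keep supplying errors to the AI. Condition~\eqref{eq:comp} turns those errors into an allowance for the AI's loss, and each survivor needs a share of it.

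\paragraph{Proof overview of Theorems~\ref{thm:last} and~\ref{thm:life}.}
Under imitation, $\sum_i\log(1/p_i)$ is conserved. Hence no learner is secure, and two survivors would have to approach an unstable equilibrium. In a ranked population, Lemma~\ref{lem:sep} shows that the last $j$ active learners share the total $KN$ almost equally. Each has $p\approx e^{-KN/j}$, and losing skill from that level takes time about $p^{-2}$.

\section{Proofs from Section~\ref{sec:results}}

\subsection{Estimates for a common AI path}

In this subsection $a$ takes values in $[0,1]$, so $|\dot v|\le\kappa$. The letters $C$ and $\eta$ denote positive constants that may change from line to line. In Lemmas~\ref{lem:track}--\ref{lem:sep}, all constants depend only on $\alpha,\beta,\ell,\kappa$, on a positive lower bound for the initial values of $x\theta$, and on $h$ or $\bar v$ where these occur. They do not depend on the path or on the initial delegation levels. Writing $\asymp$ for equality up to constant factors, the assumptions give
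\[
\alpha\asymp\theta,\quad \beta\asymp x,\quad \mu\asymp x\theta,\quad \ell'\asymp x,\quad \ell\asymp x^2,\quad 1-\ell\asymp\theta,\quad |\partial_xf|\le C(p+x).
\]
For two learners $i,j$ we write $X=x_j-x_i$ and $V=v_j-v_i$. Then
\begin{equation}\label{eq:diff}
\dot X=\mu(x_i)(p_j-p_i)+f(x_j,p_j)-f(x_i,p_j),\qquad
\dot V=\kappa\bigl(\ell(x_j)-\ell(x_i)\bigr).
\end{equation}
The first lemma is the time-dependent form of \cite[Lemma~6.3]{HV}.

\begin{lemma}[\bf Order]\label{lem:order}
If $i\prec j$ at some time, then from that time on $i\prec j$ and $V$ is nondecreasing.
\end{lemma}

\begin{proof}
By the mean value theorem, \eqref{eq:diff} is a linear system for $(X,V)$ with continuous coefficients and positive off-diagonal entries. Such a system preserves the nonnegative quadrant with the origin removed.
\end{proof}

\begin{lemma}[\bf Skill follows delegation]\label{lem:track}
\leavevmode
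\begin{enumerate}
\item[(a)] At all times, $p\le Cx$ and $q\le C\theta$.
\item[(b)] For each $h\in(0,1)$ there are $v_h$ and $\tau_h$ such that, if $v(t)\ge v_h$, the state at time $t+\tau_h$ lies in $R_h=\{x\ge1-h,\ p>\pi(1-h)\}$.
\item[(c)] If $v\le\bar v$ on $[s,t]$, then
\[
L(t)-L(s)\le C\Bigl(1+\int_s^tpx\Bigr)\quad\text{and}\quad L(t)-L(s)\le C\Bigl(1+\int_s^tp^2\Bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Using $0\le a\le1$, we have
\begin{align*}
\tfrac{d}{dt}\log(x/p)&=\theta(p\alpha-q\beta)-\kappa q(\ell-a)\ge\eta p-Cx&&\text{if }x\le\tfrac12,\\
\tfrac{d}{dt}\log(\theta/q)&=x(q\beta-p\alpha)+\kappa p(\ell-a)\ge\eta q-C\theta&&\text{if }\theta\le\tfrac12.
\end{align*}
Each ratio therefore increases whenever it is below $\min\{1/2,\eta/C\}$. Both are initially at least $x(0)\theta(0)$.

(b) Fix $p^*\in(\pi(1-h),1)$. If $p\ge p^*$ and $x\le1-h$, then $x\ge p^*/C$ by (a), so $\dot x\ge\eta$. Put $\tau_h=1/\eta$ and $v_h=\logit p^*+\kappa\tau_h$. If $v(t)\ge v_h$, then $p\ge p^*$ on $[t,t+\tau_h]$. During this interval $x$ reaches $[1-h,1)$ and cannot leave it.

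(c) On $[s,t]$, $q$ is bounded below, and so is $\theta$ by (a). Hence $\dot x\le Cpx-\eta x^2$. Integrating gives the first bound. For the second, use $Cpx\le\eta x^2/2+C^2p^2/(2\eta)$ before integrating.
\end{proof}

\begin{lemma}[\bf Low delegation persists]\label{lem:safe}
There are constants $\varepsilon,\Lambda>0$ such that, if $s<s'\le\infty$ and
\[
e^{2v(s)}\Bigl(1+\int_s^{s'}e^{-2\kappa(A(t)-A(s))}\,dt\Bigr)\le\varepsilon,
\]
then $L(s')-L(s)\le\Lambda$. In particular, $v\le v(s)+\kappa\Lambda$ between $s$ and $s'$.
\end{lemma}

\begin{proof}
Let $C_1$ be the constant of Lemma~\ref{lem:track}(c) for $\bar v=0$. Put $\Lambda=2C_1$ and $\varepsilon=e^{-2\kappa\Lambda}/2$. As long as $t\le s'$ and $L(t)-L(s)\le\Lambda$, identity~\eqref{eq:v} gives
\[
p(t)\le e^{v(t)}\le e^{v(s)+\kappa\Lambda-\kappa(A(t)-A(s))}.
\]
So $v\le0$ on $[s,t]$ and $\int_s^tp^2\le1/2$. Lemma~\ref{lem:track}(c) then gives $L(t)-L(s)\le3\Lambda/4$. By continuity, the value $\Lambda$ is never reached.
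\end{proof}

The next lemma is the main estimate. Its bound does not depend on $T$.

\begin{lemma}[\bf Separation]\label{lem:sep}
Suppose that $i\prec j$ at time $0$, and let $\delta=X(0)+V(0)>0$. If $v_j\le\bar v$ on $[0,T]$, then
\[
L_i(T)\le C\log(2+1/\delta).
\]
\end{lemma}

\begin{proof}
We have $X,V\ge0$ by Lemma~\ref{lem:order}. On $[0,T]$ the quantities $q_i\ge q_j$ are bounded below. So is $\theta_i$, by Lemma~\ref{lem:track}(a), and hence $\mu(x_i)\ge\eta x_i$. The same lemma gives $|\partial_xf(x,p_j)|\le Cx_j$ for $x\le x_j$. Since $p_j-p_i=p_iq_j(e^V-1)$, equation~\eqref{eq:diff} yields
\[
\dot X\ge\eta\,x_ip_i(e^V-1)-Cx_jX,\qquad \dot V\ge\eta\,x_jX.
\]
Choose $\gamma\in(0,1]$ with $\gamma C\le\eta/2$, and let $E=\gamma X+V$. Because $x_j\ge x_ip_i$,
\[
\dot E\ge\eta\,x_ip_i\,(e^V-1+X).
\]
Also $e^E-1=e^{\gamma X}(e^V-1)+(e^{\gamma X}-1)\le e\,(e^V-1+X)$, since $0\le\gamma X\le X\le1$. Thus $\dot E\ge\eta\,x_ip_i(e^E-1)$, and $E(0)\ge\gamma\delta$. It follows that
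\[
\int_0^Tx_ip_i\le\frac1\eta\int_{\gamma\delta}^\infty\frac{dE}{e^E-1}
=\frac1\eta\log\frac1{1-e^{-\gamma\delta}}\le C\log(2+1/\delta).
\]
Now apply Lemma~\ref{lem:track}(c) to learner $i$.
\end{proof}

\begin{lemma}[\bf Long-run outcomes]\label{lem:fate}
Let $a$ be admissible.
\begin{enumerate}
\item[(a)] If $\ell(1-h)>\sup a$, a learner who enters $R_h$ is lost. Every lost learner has $\int_0^\infty q<\infty$, and every survivor has $\sup v<\infty$.
\item[(b)] If $L(\infty)<\infty$, then $(x,p)\to(0,0)$.
\item[(c)] If some learner survives, then $I<\infty$ and $A(t)\ge\frac1{2\kappa}\log(t/I)$ for all $t>0$.
\item[(d)] If $i\prec j$ at some time and $j$ survives, then $i$ is secure.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In $R_h$ we have $\dot v\ge\kappa(\ell(1-h)-\sup a)>0$, and $\dot x>0$ on its edge $x=1-h$. So $R_h$ is forward invariant and $q$ decays exponentially there. Since $v\to\infty$, Lemma~\ref{lem:track}(b) with arbitrarily small values of $h$ gives $x\to1$. By the same lemma, every learner with $\sup v=\infty$ enters $R_h$. This includes every lost learner and excludes every survivor.

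(b) Since $\int_0^\infty x^2<\infty$ and $\dot x$ is bounded, $x\to0$. Then $p\le Cx$ tends to zero as well.

(c) For a survivor, $q$ is bounded below by (a). By Lemma~\ref{lem:track}(a) and~\eqref{eq:v}, there is $\eta'>0$, depending on the trajectory, with
\[
\dot L\ge\eta p^2=\eta q^2e^{2v}\ge\eta'e^{2\kappa(L-A)}.
\]
Hence $\eta'I\le\int_0^\infty e^{-2\kappa L}\dot L\le1/(2\kappa)$. As $A$ is nondecreasing, $te^{-2\kappa A(t)}\le I$.

(d) By (a), $v_j$ is bounded above. Start Lemma~\ref{lem:sep} at the given time, let $T\to\infty$, and use (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:test}: integral test}

Part (i) follows from Lemma~\ref{lem:fate}(c). Suppose that $I<\infty$. Let $\psi(\theta_0)$ be the supremum of the initial delegation levels from which a learner of initial skill $\theta_0$ survives. Lemma~\ref{lem:safe} with $s=0$ and $s'=\infty$ shows that all sufficiently small levels are secure, so $\psi(\theta_0)>0$. Lemmas~\ref{lem:track}(b) and~\ref{lem:fate}(a) show that all levels sufficiently close to one are lost, so $\psi(\theta_0)<1$. Levels above $\psi(\theta_0)$ are lost by definition. By Lemma~\ref{lem:fate}(d), levels below it are secure and $\psi$ is nondecreasing.\qed

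\subsection{Proof of Theorem~\ref{thm:capacity}: carrying capacity}

\paragraph{Upper bound.}
Let $k$ be the number of survivors, $\mathcal M$ the set of marginal learners, and $m=|\mathcal M|$. By Lemma~\ref{lem:fate}(d), no two marginal learners are related by $\prec$, so $m\le w$. Assume that $k>cw$, and hence $k-cm>0$. We must show that $k\le2\kappa D$. Asymptotic notation refers to $t\to\infty$ along the given trajectory, on which $A(t)\to\infty$ by Lemma~\ref{lem:fate}(c).

Let $G_i(t)=\int_0^tq_i\,(a-c\,\ell(x_i))$. Condition~\eqref{eq:comp} says that $\sum_iG_i\le(D+o(1))\log t$. We estimate each term.
\begin{itemize}
\item If $i$ is lost, then $G_i=O(1)$, because $q_i$ is integrable.
\item If $i$ is secure, then $G_i=(1-o(1))A$, because $q_i\to1$ and $L_i$ is bounded.
\item If $i$ is marginal, then~\eqref{eq:hedge} gives
\[
G_i=\frac c\kappa\log\frac{p_i(0)}{p_i(t)}-(c-1)\int_0^tq_ia\ge\frac c\kappa\log\frac1{p_i(t)}-(c-1)A-O(1).
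\]
\end{itemize}
There are $k-m$ secure learners, so summing gives
\begin{equation}\label{eq:count}
(k-cm-o(1))A(t)+\frac c\kappa\sum_{i\in\mathcal M}\log\frac1{p_i(t)}\le(D+o(1))\log t.
\end{equation}
In particular, $A(t)=O(\log t)$. For $i\in\mathcal M$, the variable $v_i$ is bounded above, so $L_i\le A+O(1)$ by~\eqref{eq:v}. Lemma~\ref{lem:track}(a) then gives $\int_0^T\sum_{i\in\mathcal M}p_i^2=O(\log T)$. For every large $T$, there is therefore $t\in[T/2,T]$ with $\sum_{i\in\mathcal M}p_i(t)^2=O((\log t)/t)$. At these times,
\[
\log\frac1{p_i(t)}\ge\Bigl(\frac12-o(1)\Bigr)\log t\qquad\text{for all }i\in\mathcal M.
\]
Insert this and $A(t)\ge\frac1{2\kappa}\log t-O(1)$ into~\eqref{eq:count}, and divide by $\log t$. The limit is
\[
\frac{k-cm}{2\kappa}+\frac{cm}{2\kappa}\le D,
\]
which is the required bound.

\paragraph{Sharpness.}
In both constructions all learners have the same initial skill. We give $N-k$ of them distinct delegation levels above the threshold $\psi$ of Theorem~\ref{thm:test}. They are lost and contribute $O(1)$ to each side of~\eqref{eq:comp}.

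If $k<2\kappa D$, put $\gamma=D/k$ and $a(t)=\gamma/(t+2\gamma)$. Then $a\le1/2$, and $I<\infty$ because $2\kappa\gamma>1$. Give the other $k$ learners distinct levels below $\psi$. They survive, the width is one, and the left side of~\eqref{eq:comp} is at most $kA+O(1)=D\log t+O(1)$.

If $k<cw$, let the common initial gap be $x^*$ and take $a\equiv\ell(x^*)$. Place $m=\min\{k,w\}$ learners at the rest point $(x^*,\pi(x^*))$, and give the other $k-m$ distinct lower delegation levels. All $k$ survive by Lemma~\ref{lem:fate}(d), and the width is $m$. If $m=k$, then~\eqref{eq:comp} holds already with $(c,D)=(1,0)$. Otherwise its left side is at most $kat+O(1)$, and the first term on its right is at least $cw(1-\pi(x^*))at$. So it holds when $x^*$ is small.\qed

\subsection{Proof of Theorem~\ref{thm:last}: the last expert}

\paragraph{Conservation.}
Since $\sum_iq_i(\bar\ell-\ell(x_i))=0$, summing~\eqref{eq:hedge} gives $\prod_ip_i(t)=P$ for all $t$. Hence every $p_i\ge P$, and $\min_ip_i\le P^{1/N}$.

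\paragraph{Admissibility.}
Consider two learners with different states. If they are related by $\prec$ at some time, then $V$ keeps one weak sign afterwards. Otherwise $XV<0$ at all times, and $|V|$ decreases by~\eqref{eq:diff}. So the transitive relation ``$v_i-v_j$ is bounded above'' holds in at least one direction for every pair. Some learner $i_*$ therefore has $v_{i_*}\le\min_iv_i+O(1)$, and so $\inf q_{i_*}>0$. By Lemma~\ref{lem:track}(a),
\[
1-a\ge\frac{q_{i_*}(1-\ell(x_{i_*}))}{N}\ge\frac{\eta\,q_{i_*}^2}{N}.
\]
Thus $a$ is admissible and $i_*$ survives.

\paragraph{Convergence.}
No learner is secure, because $p_i\ge P$. By Lemma~\ref{lem:fate}(d), no two of the $m\ge1$ survivors are ever related by $\prec$. In particular, $m=1$ if the width is one.

By $p_i\ge P$ and Lemmas~\ref{lem:track}(a) and~\ref{lem:fate}(a), the survivors stay in a compact subset of $(0,1)^2$. Label two survivors with different states so that $X<0<V$. Then~\eqref{eq:diff} gives
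\[
\dot V\le-\eta|X|,\qquad \dot X\ge\eta V-C|X|,
\]
with constants depending on the trajectory. The first inequality makes $|X|$ integrable. Since $X$ is bounded, the second makes $V$ integrable. As $V$ decreases, $V\to0$.

The lost learners have $p_i\to1$, so conservation forces $p_i\to P^{1/m}$ for each survivor. The equation $\dot x_i=\mu(x_i)(p_i-\pi(x_i))$ then gives $x_i\to\pi^{-1}(P^{1/m})$. For $m=1$ this is the stated limit.

\paragraph{Two survivors occur only on a null set.}
The limit is an equilibrium in $[0,1]^{2N}$ with $\sum_iq_i>0$, so the vector field extends smoothly to a neighborhood of it in $\mathbb R^{2N}$. Suppose that $m\ge2$, and perturb two survivors by opposite vectors. By symmetry, $\bar\ell$ is unchanged to first order. These perturbations thus form an invariant plane of the Jacobian, on which it acts as
\[
\begin{pmatrix}-\mu\pi'&\mu\\ \kappa pq\,\ell'&0\end{pmatrix}.
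\]
The determinant is negative, so there is a positive eigenvalue.

We finish with the covering argument used for saddle avoidance in~\cite{PP}. The center-stable manifold theorem \cite[Theorem~III.7]{Shub} has the following consequence. If a smooth local diffeomorphism has a fixed point with an eigenvalue of modulus greater than one, then the points whose forward orbits stay in a small neighborhood of it lie in a $C^1$ submanifold of positive codimension.

Apply this to the time-one map at each limiting equilibrium with $m\ge2$, over all values of $P$. Countably many of the resulting open neighborhoods cover these equilibria. A trajectory with $m\ge2$ therefore lies, at some integer time, in one of countably many fixed null sets. The flow maps are diffeomorphisms of the open cube, so the initial states of such trajectories form a null set.\qed

\subsection{Proof of Theorem~\ref{thm:life}: lifetimes}

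Constants in this proof are independent of $N$, $j$ and $\lambda$. By Lemma~\ref{lem:order}, $1\prec2\prec\dots\prec N$ at all times. Let $B(t)=\sum_i\log(1/p_i(t))$. By~\eqref{eq:hedge} and~\eqref{eq:v},
\begin{equation}\label{eq:budget}
KN\le B(t)\le KN+\kappa\lambda Nt,\qquad
\log\frac1{p_i}=\log(1+e^{-v_i})\le\kappa A+K.
\end{equation}
Fix $\bar p\in(p_0,1)$, on which constants may also depend, and put $\bar v=\logit\bar p$. Let $S_j\le\infty$ be the first time at which $v_j=\bar v$. Then $S_N\le\dots\le S_1$, and $S_1=\infty$ because $\ell(x_1)\le a$. We estimate $S_j$ and pass to $T_j$ at the end.

Take $\lambda_0<1-\ell(x_+)$, so that $a(0)<1$. Steps 1 and 2 take place on the maximal initial time interval on which $a\le1$.

\paragraph{1. Learners past the threshold contribute little.}
Lemma~\ref{lem:sep} and the initial spacing give
\begin{equation}\label{eq:rank}
L_i(t)\le C\log\frac{2N}{j-i}\qquad(i<j,\ t\le S_j).
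\end{equation}
Suppose that $S_j$ is finite. At that time, learners $j,\dots,N$ contribute at most $N\log(1/\bar p)$ to $B$, and $\log(1/\bar p)<K$. By~\eqref{eq:budget}, $\kappa A(S_j)\ge\eta N/j-K$. Together with~\eqref{eq:v} and~\eqref{eq:rank}, this gives $v_{\lfloor j/2\rfloor}(S_j)\le C-\eta N/j$, after decreasing $\eta$ to absorb the logarithm. Lemma~\ref{lem:order} then yields
\begin{equation}\label{eq:spread}
v_j(t)-v_{\lfloor j/2\rfloor}(t)\ge\eta N/j-C\qquad(t\ge S_j).
\end{equation}
We claim that
\begin{equation}\label{eq:tail}
v_j(t)\ge\bar v\quad\Longrightarrow\quad\sum_{i\ge j}e^{-v_i(t)}\le Cj.
\end{equation}
The terms with $i<2j$ sum to at most $je^{-\bar v}$. If $2j\le N$, then $t\ge S_{2j}$, and~\eqref{eq:spread} for the index $2j$ bounds the sum of the remaining terms by $CNe^{-\eta N/(2j)}\le Cj$. This proves the claim. Note that both $q_i$ and $\log(1/p_i)$ are at most $e^{-v_i}$.

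\paragraph{2. The AI is admissible, uniformly in $N$.}
At a given time, let $r\ge1$ be the number of learners with $v_i<\bar v$. By~\eqref{eq:tail}, $\sum_iq_i\le Cr$. By Lemma~\ref{lem:track}(a), $\sum_iq_i(1-\ell(x_i))\ge\eta r$. Hence $\bar\ell\le1-2\eta_0$ for a constant $\eta_0>0$. Taking $\lambda_0\le\eta_0$ gives $a\le1-\eta_0$. The interval on which $a\le1$ is therefore all of $[0,\infty)$. We fix $\eta_0$ and $\lambda_0$ using any one value of $\bar p$. Step 1 then holds for all time and every $\bar p$.

\paragraph{3. Upper bound on $S_j$.}
Let $t$ be finite with $t\le S_j$ and $\lambda Nt\le j$. Then $B\le KN+\kappa j$ on $[0,t]$. Since $p_1\le\dots\le p_N$, we have $\log(1/p_i)\le B/i$ for every $i$. With $i=j$, Lemma~\ref{lem:track}(a) gives
\[
L_j(t)\ge\eta\,t\,e^{-2KN/j}.
\]
With $i=\lfloor j/2\rfloor\ge j/3$, we get $-v_i\le\log(1/p_i)\le CN/j$. By~\eqref{eq:v} and~\eqref{eq:rank},
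\[
L_j(t)=L_i(t)+\frac{v_j(t)-v_i(t)}{\kappa}\le CN/j.
\]
So $t\le t^*:=C(N/j)e^{2KN/j}$. If $C_*$ is large, the hypothesis of (i) implies $\lambda Nt^*<j$. It follows that $S_j\le t^*$.

\paragraph{4. Lower bound on $S_j$, and part (ii).}
First suppose that $N/j\ge C_0$, for a large constant $C_0\ge2$. Put $r=\lceil j^2/N\rceil$ and $k=j+r\le N$. If $S_k=\infty$, then $S_j=\infty$, and $j$ is secure by Lemma~\ref{lem:fate}(d).

Otherwise let $s=S_k$. By~\eqref{eq:budget} and~\eqref{eq:tail}, $KN\le(k-1)(\kappa A(s)+K)+Ck$. Moreover, $N/j-N/(k-1)\le N(r-1)/j^2\le1$. Hence $\kappa A(s)\ge KN/j-C$. By~\eqref{eq:rank}, $L_j(s)\le C\log(2N^2/j^2)$. So~\eqref{eq:v} gives
\[
v_j(s)\le-KN/j+C\log(2N/j).
\]
With $\varepsilon$ and $\Lambda$ from Lemma~\ref{lem:safe}, put
\[
H=\tfrac{\varepsilon}{2}e^{-2v_j(s)}\ge\exp\bigl(2KN/j-C\log(2N/j)\bigr).
\]
For large $C_0$ we have $H\ge1$ and $v_j(s)+\kappa\Lambda<\bar v$. Lemma~\ref{lem:safe} applies with $s'=s+H$. Since $S_j\ge s$, it gives $S_j\ge H$.

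Because $a\ge\lambda$, the same lemma applies with $s'=\infty$ whenever $1/(2\kappa\lambda)\le H$, and then $j$ is secure. For large $C_*$, this condition follows from the hypothesis of (ii).

Now suppose that $N/j<C_0$. For large $C_*$ the hypothesis of (ii) cannot hold, and we always have $S_j\ge(\bar v-\logit p_0)/\kappa$. This proves (ii), and shows in every case that
\[
\log S_j\ge2KN/j-C\log(2N/j).
\]

\paragraph{5. From delegation to skill.}
Assume the hypothesis of (i). Choose $h'\in(0,h]$ with $\ell(1-h')>1-\eta_0$, and apply Step 3 with a threshold $\bar v\ge v_{h'}$. By Lemma~\ref{lem:track}(b), learner $j$ is in $R_{h'}$ at time $S_j+\tau_{h'}$. So $T_j\le t^*+\tau_{h'}$, and $j$ is lost by Lemma~\ref{lem:fate}(a).

At time $T_j$ we have $\dot x_j\ge0$, and hence $p_j\ge\pi(1-h)>p_0$. Thus $T_j\ge S_j$ for the threshold $\bar p=\pi(1-h)$, and Step 4 gives the lower bound. Taking $C_*$ large enough for both thresholds proves (i).\qed

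\section{Interventions}

\paragraph{Proportional penalties.}
Suppose that learners act on $\sigma a$ in place of $a$, for some $\sigma>1$, because they distrust the AI or are penalized for its errors. A $(c,D)$-competitive AI then acts as a $(\sigma c,\sigma D)$-competitive one. As long as $\sigma a$ is admissible, Theorem~\ref{thm:capacity} allows at most $\sigma\max\{cw,2\kappa D\}$ survivors. Such a penalty cannot save a positive fraction of a large ranked population.

\paragraph{Fixed costs.}
A cost that does not shrink with the AI's loss behaves differently. By Theorem~\ref{thm:life}, the fraction of a ranked population that attains mastery under $a=\bar\ell+\lambda$ is
\[
\frac{2\log(1/p_0)+o(1)}{\log(1/\lambda)}\qquad\text{as }\lambda\to0\text{ and }N/\log(1/\lambda)\to\infty.
\]
To preserve a small fraction $\varphi$ of a large population, the cost needed is thus $\lambda=p_0^{(2+o(1))/\varphi}$, which is exponentially small in $1/\varphi$.

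\section{Conclusion, limitations, and future work}

With a fixed AI, each learner's outcome depends only on their own initial state. With an AI that learns from its users, the number who keep their skill is limited by the AI's loss guarantee and by the width of the population. A good start can postpone skill loss, but it does not lift this limit. For an imitating AI, a fixed cost on delegation does.

These are long-run statements about a stylized model. The decline in Theorem~\ref{thm:life} is only logarithmic in time, and the term $2\kappa D$ can be large for an AI with many parameters. The proofs use deterministic updates, identical learner parameters, a loss that vanishes at mastery, and reliance that accumulates evidence without forgetting. We have not treated noisy feedback or several interacting skills. It also remains open whether, for a fixed smooth retraining rule with $c>1$, the width in Theorem~\ref{thm:capacity} can be replaced by one for almost every initial state, as it can for imitation.

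\end{document}
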